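\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\N}{\mathbb N}

\title{On redundancy of Markov sources over countable alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A class of sources is \emph{strongly compressible} if one code describes
length-$n$ strings with expected excess length $o(n)$, uniformly over the
class. For i.i.d.\ sources over a countable alphabet, Hosseini and Santhanam
gave a sufficient condition on the tails of the marginals. They later showed
that the per-symbol redundancy converges to the \emph{tail redundancy} of the
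marginals.

We extend both results to sources with memory. For every class of stationary
Markov chains with a uniform spectral gap and finite length-2 redundancy, the
per-symbol redundancy converges to the tail redundancy of a single excursion,
normalized by its mean length. A class with a uniform gap is strongly
compressible if and only if its pair marginals have zero tail redundancy, and
this criterion fails without the gap. The original sufficient condition, which
is not necessary for i.i.d.\ sources, turns out to be necessary and sufficient
for the class of all stationary Markov sources of a fixed order $k\ge1$ with
marginals in the given collection.

We then turn to finite lengths. For every class of stationary chains with
separation time at most $\tau$, we show that $Nb$ consecutive symbols and $N$
independent blocks of length $b>2\tau$ have the same redundancy, up to a factor
$1+O(\tau/b)$ and an additive $O(\tau/b)$. The constants are absolute, and the
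order of the relative error is optimal.
\end{abstract}

The words of a text come from an alphabet too large to be treated as finite.
They are also dependent, and even simple language models are Markov chains. An
encoder that knows only a class containing the source pays a
\emph{redundancy} above the entropy. Over a countable alphabet this cost may be
finite at every length and still grow linearly. One would like to tell from
short marginals of the class whether that happens, and how large the cost is.
Three lines of work bear on the question.

\paragraph{Tails of memoryless sources}
For i.i.d.\ sources, finite worst-case redundancy of one symbol implies
sublinear redundancy~\cite{BGG}. Hosseini and Santhanam~\cite{HS14} showed that
finite average redundancy does not. Their main theorem recovers sublinear
growth when the symbols of small probability contribute uniformly little to
both the entropy and the redundancy, and they showed by example that this
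condition is not necessary. In~\cite{HS22} they settled the i.i.d.\ problem:
the per-symbol redundancy converges to the tail redundancy of the marginals.
These two papers are the closest to ours.

\paragraph{Sources with memory}
Kieffer~\cite{Kie} characterized weak universal coding of stationary ergodic
sources, where convergence need not be uniform over the class. Uniform bounds
for chains with a given finite number of states, and the role of the spectral
gap in compressing and predicting them, are studied in~\cite{TJW,HJW}. Those
bounds are in terms of the number of states, so they do not apply to an
arbitrary class over a countable alphabet.

\paragraph{Independent blocks}
A standard way to handle a mixing process is to replace it by independent
blocks, at a small cost in total variation~\cite{Yu}. Such an estimate does not
control redundancy. In the counterexample of~\cite{HS14}, the linear growth
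comes from symbols of arbitrarily small probability.

\medskip
We first find the asymptotic per-symbol redundancy of any class of stationary
Markov chains with a uniform spectral gap and finite length-2 redundancy
(Theorem~\ref{thm:limit}). The new feature is that rare symbols arrive in
clusters, and the symbols in a cluster may repeat the same information about
the source. The correct unit is therefore an excursion from a frequent state.
Whether the limit is zero, however, is decided by the tail redundancy of pairs
of consecutive symbols. The formula of~\cite{HS22} is the memoryless case.

Next we return to the condition of~\cite{HS14}. With no mixing assumption, it
gives strong compression of all stationary Markov sources of any fixed order
whose marginals lie in the collection. For this stronger conclusion the
condition is also necessary (Theorem~\ref{thm:single}).

Finally we go beyond the linear term, under the stronger assumption that the
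separation time is at most $\tau$. Cutting a string into independent blocks of
length $b>2\tau$ then changes one plus the redundancy by a factor of at most
$1+C\tau/b$, where $C$ is absolute (Theorem~\ref{thm:blocks}). The error does
not depend on the number of blocks. So bounds for memoryless classes transfer
to these Markov classes at every rate of growth, and leading constants are
preserved as $b/\tau\to\infty$.

\section{Notation and background}

Logarithms are natural and $\log_+=\max(\log,0)$. The letter $C$ denotes
absolute constants, which may change from line to line.

\subsection{Redundancy}

For a collection $\cP$ of distributions on a countable set, let
\[
R(\cP)=\inf_q\sup_{p\in\cP}D(p\|q).
\]
Let $\cP^\infty$ be the class of i.i.d.\ sources with marginal in $\cP$. For a
class $\cM$ of stationary sources over $\N$, let $p_b$ be the law of
$X_1^b=(X_1,\dots,X_b)$ under $p\in\cM$. Put $\cM_b=\{p_b:p\in\cM\}$ and
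$R_n(\cM)=R(\cM_n)$. Thus $R_N(\cM_b^\infty)$ is the redundancy of $N$
independent blocks of length $b$ from the same source.

The class $\cM$ is \emph{strongly compressible} if $R_n(\cM)=o(n)$. Mixing the
codes for different $n$ with weights $1/(n(n+1))$ then gives a single measure
with redundancy $o(n)$.

The redundancy-capacity theorem~\cite{Kem} states that
$R(\cP)=\sup I(\theta;X)$, whether finite or not. Here $\theta$ ranges over
random elements of $\cP$ with finitely many values, and $X$ has law $\theta$.

For $u,v\ge0$ let $d(u,v)=u\log(u/v)-u+v$, so that
$D(p\|q)=\sum_xd(p(x),q(x))$. We use the elementary inequalities
\begin{gather}
(\sqrt u-\sqrt v)^2\le d(u,v),\qquad
u\log_+\frac u{ev}\le d(u,v),\qquad
v\le4u+4d(u,v),\label{eq:dlow}\\
d(u,v)\le C(\sqrt u-\sqrt v)^2+u\log_+\frac u{144v}.\label{eq:dup}
\end{gather}
The third inequality in~\eqref{eq:dlow} follows from the first.
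For~\eqref{eq:dup}, the ratio $d(u,v)/(\sqrt u-\sqrt v)^2$ is bounded when
$u\le144v$, and otherwise $u\le2(\sqrt u-\sqrt v)^2$.

\subsection{Tail redundancy and tight classes}

If $R(\cP)<\infty$, then $\cP$ is \emph{tight}, meaning that
$\sup_{p\in\cP}p(x>m)\to0$ as $m\to\infty$~\cite[Lemma 1]{HS14}. For $K\ge0$
put
\[
D_K(p\|q)=\sum_xp(x)\Big(\log\frac{p(x)}{q(x)}-K\Big)_+ .
\]
We have $D_1\le D\le K+D_K$, even if $q$ has total mass less than one. The
\emph{tail redundancy} is
\[
\cT(\cP)=\inf_q\lim_{K\to\infty}\sup_{p\in\cP}D_K(p\|q).
\]
It is finite exactly when $R(\cP)$ is. The infimum is attained by
$\sum_j2^{-j}q_j$ for any minimizing sequence $(q_j)$, and we may take $q$ to
have full support.

This is the quantity of~\cite{HS22}, which is defined there through the sums
$\sum_{x>m}p\log(p/q)$ as $m\to\infty$. Indeed, such a sum is at most
$Kp(x>m)+D_K(p\|q)$. It is at least $D_K(p\|q)-q(x>m)$ once
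$K\ge\max_{x\le m}\log(1/q(x))$. By tightness the two limits agree.

Let $T_{p,\delta}=\{x:p(x)<\delta\}$. The hypothesis of the main theorem
of~\cite{HS14}, which we call \emph{condition} (H), is that for some
distribution $q_1$, both $H(p)$ and $D(p\|q_1)$ are bounded over $\cP$, and
\begin{equation}\label{eq:H}
\lim_{\delta\to0}\sup_{p\in\cP}\sum_{x\in T_{p,\delta}}p(x)\log\frac1{p(x)}=0,
\qquad
\lim_{\delta\to0}\sup_{p\in\cP}\sum_{x\in T_{p,\delta}}
p(x)\log\frac{p(x)}{q_1(x)}=0.
\end{equation}
Its conclusion is that $\cP^\infty$ is strongly compressible.

\subsection{Markov sources and mixing}

Unless another order is stated, $\cM$ is a class of stationary first-order
Markov chains. A source of order $k$ is such a chain on $k$-tuples. For
$p\in\cM$, let $\pi$ be its marginal, $P$ its transition kernel on the support
of $\pi$, and $\Pi(x,y)=\pi(y)$. Put
\[
\lambda_g=\sup_{p\in\cM}\|P^g-\Pi\|_{L^2(\pi)\to L^2(\pi)}.
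\]
Then $\lambda_g\le1$ and $\lambda_{g+h}\le\lambda_g\lambda_h$. We say that
$\cM$ has a \emph{uniform gap} if $\lambda_g<1$ for some $g$. In that case
$\lambda_g\to0$ and every chain is irreducible. Reversibility is not assumed.

We say that $\cM$ has \emph{separation time at most} $\tau$ if
$P^\tau\ge\frac12\Pi$ entrywise for every chain. Then
$P^\tau=\frac12(\Pi+P')$ for a kernel $P'$ that preserves $\pi$. Hence
$\lambda_\tau\le\frac12$, and
\begin{equation}\label{eq:sep}
P^s\ge\big(1-2^{-\lfloor s/\tau\rfloor}\big)\Pi .
\end{equation}
For reversible chains, this assumption follows from mixing in total variation.
If the rows of $P^t$ are within total variation $\frac14$ of one another, then
Cauchy--Schwarz gives the standard bound
\[
\frac{P^{2t}(x,y)}{\pi(y)}=\sum_z\frac{P^t(x,z)P^t(y,z)}{\pi(z)}
\ge\Big(\sum_z\sqrt{P^t(x,z)P^t(y,z)}\Big)^2\ge\frac9{16}.
\]

\section{Per-symbol redundancy and tails}

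We begin with an upper bound that needs no mixing. Its i.i.d.\ case is
in~\cite{HS22}.

\begin{lemma}\label{lm:upper}
For every class $\cM$ of stationary Markov chains and every $b\ge2$,
\[
\limsup_{n\to\infty}\frac{R_n(\cM)}n\le\frac{\cT(\cM_b)}{b-1}.
\]
For an i.i.d.\ class $\cP^\infty$, the left side is at most $\cT(\cP)$.
\end{lemma}
\begin{proof}
Let $t>\cT(\cM_b)$. Choose $q$ of full support and $K$ with
$\sup_pD_K(p_b\|q)<t$. Since $\cM_b$ is tight, it has a finite $\eta$-net
$r_1,\dots,r_J$ in $\ell_1$ for each $\eta>0$. Put
$q_j=(1-\gamma)r_j+\gamma q$, where $0<\gamma<1$.

If $\|p_b-r_j\|_1\le\eta$, the set $\{p_b>(1+\gamma)r_j\}$ has $p_b$-mass at
most $2\eta/\gamma$. Using $q_j\ge\gamma q$ on this set and
$q_j\ge(1-\gamma)r_j$ off it, we get
\[
D(p_b\|q_j)\le\log\frac{1+\gamma}{1-\gamma}
+\frac{2\eta}\gamma\Big(K+\log\frac1\gamma\Big)+D_K(p_b\|q).
\]
Choose $\gamma$ and then $\eta$ so small that this is at most $t$ for all $p$.

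Let $Q_j$ generate its first $b$ symbols from $q_j$, and each further group of
$b-1$ symbols from $q_j$ conditioned to start with the last symbol generated.
The chain rule, stationarity and the Markov property give
\begin{equation}\label{eq:chain}
D(p_n\|Q_j)\le\lceil n/(b-1)\rceil\,D(p_b\|q_j).
\end{equation}
The uniform mixture of the $Q_j$ therefore has redundancy at most
$\log J+\lceil n/(b-1)\rceil t$. For an i.i.d.\ class, take $b=1$ and let $Q_j$
be the product measure.
\end{proof}

\subsection{Excursions}

Up to Theorem~\ref{thm:limit}, assume that $\cM$ has a uniform gap and that
$R_2(\cM)<\infty$. The construction in~\eqref{eq:chain} shows that every
$R_b(\cM)$ is finite.

For each chain let $a$ be its most probable state, taking the smallest in case
of a tie, and let $w=\pi(a)$. By tightness, $w_0=\inf_{p\in\cM}w>0$. Extend the
chain to all integer times, and write $\Pr_a$ and $E_a$ for conditioning on
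$X_0=a$. Let $\sigma_M$ be the time of the $M$th return to $a$. The
\emph{excursion} is the word $X_0^{\sigma_1-1}$. Denote its law under $\Pr_a$
by $p_*$. Its mean length is $1/w$, and we define
\[
\cE(\cM)=\inf_q\lim_{K\to\infty}\sup_{p\in\cM}\,w\,D_K(p_*\|q),
\]
where $q$ ranges over distributions on nonempty finite words.

We use Kac's cycle formula. If $\psi$ is a nonnegative or integrable function
of the two-sided trajectory, and $\psi_i$ is its shift by $i$ steps, then
\begin{equation}\label{eq:kac}
E_a\sum_{0\le i<\sigma_M}\psi_i=\frac Mw\,E\psi .
\end{equation}

\begin{lemma}\label{lm:exc}
For every $n\ge1$, we have $\cE(\cM)\le(R_{n+1}(\cM)+1)/n$.
\end{lemma}
\begin{proof}
Call the right side $r$. Choose $Q$ of full support with $D(p_{n+1}\|Q)\le nr$
for all $p$. As in~\cite{YB} and~\cite[Lemma 6]{HJW}, form the averaged
predictor
\[
\hat Q(y\mid x_1^n)=\frac1n\sum_{i=1}^nQ\big(X_{i+1}=y\mid X_1^i=x_{n-i+1}^n\big).
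\]
By convexity, stationarity and the chain rule, the function
\[
\psi=\log\frac{P(X_0,X_1)}{\hat Q(X_1\mid X_{1-n}^0)}
\]
is integrable and satisfies $E\psi\le r$.

For $z\in\N^n$, run $\hat Q$ from the past $z$ until the last letter of $z$
recurs. Let $q_z$ be the resulting law of an excursion from that letter; its
mass is at most one. Under $\Pr_a$ the past $Z=X_{1-n}^0$ is independent of the
excursion. So~\eqref{eq:kac} gives
\[
E_aD(p_*\|q_Z)=E_a\sum_{0\le i<\sigma_1}\psi_i\le r/w .
\]
Fix $0<\epsilon<1$. By tightness and $w\ge w_0$, there is one finite set
$\Phi\subset\N^n$ with $\Pr_a(Z\in\Phi)\ge1-\epsilon$ for all $p$. Hence each
$p$ has some $z\in\Phi$ with $wD(p_*\|q_z)\le r/(1-\epsilon)$.

Take a distribution $q\ge|\Phi|^{-1}\sum_{z\in\Phi}q_z$ and put
$K=1+\log|\Phi|$. Then
\[
wD_K(p_*\|q)\le wD_1(p_*\|q_z)\le r/(1-\epsilon).
\]
Let $\epsilon\to0$.
\end{proof}

The gap limits how much a rare event can cluster. The next lemma makes this
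precise by the second moment method. Write $B_i=X_i^{i+b-1}$.

\begin{lemma}\label{lm:hit}
Fix $b,g,M\ge1$ with $\lambda=\lambda_g<1$, and put $s=b+g-1$. Uniformly over
$p\in\cM$ and $A\subset\N^b$, as $\alpha=p_b(A)\to0$,
\[
w\Pr\nolimits_a\big(B_i\in A\text{ for some }0\le i<\sigma_M\big)
\ge(1-o(1))\,\frac{1-\lambda}{1+\lambda}\,\frac{M\alpha}s .
\]
\end{lemma}
\begin{proof}
If a function $\phi$ vanishes at $a$, then $(E_\pi\phi)^2\le(1-w_0)\|\phi\|^2$
in $L^2(\pi)$. Therefore
\[
\|P^g\phi\|^2\le(E_\pi\phi)^2+\lambda^2\big(\|\phi\|^2-(E_\pi\phi)^2\big)
\le\big(1-(1-\lambda^2)w_0\big)\|\phi\|^2 .
\]
Iterating this bound shows that the probability of avoiding $a$ throughout an
interval decays exponentially in its length, uniformly over $\cM$. Let $G_j$ be
the event that there are fewer than $M$ visits to $a$ at times $1,\dots,js$.
Splitting these times into $M$ intervals gives $\Pr(G_j)\le c_1e^{-c_2j}$,
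where $c_1,c_2>0$ do not depend on $p$.

Choose a residue modulo $s$ uniformly and independently of the chain. Let $S$
count the $i\in[0,\sigma_M)$ with that residue and with $B_i\in A$.
By~\eqref{eq:kac},
\[
E_aS=\frac{M\alpha}{ws},\qquad
E_aS(S-1)\le\frac{2M}{ws}\sum_{j\ge1}\Pr(B_0\in A,\ B_{js}\in A,\ G_j).
\]
The block $B_{js}$ starts at least $jg$ steps after $B_0$ ends, so the $j$th
term is at most $\alpha^2+\lambda^j\alpha$. Use this bound for
$j\le(2/c_2)\log(1/\alpha)$, and the bound on $\Pr(G_j)$ for larger $j$. The
sum is then at most $\alpha\lambda/(1-\lambda)+O(\alpha^2\log(1/\alpha))$. The
lemma follows from $\Pr_a(S>0)\ge(E_aS)^2/E_aS^2$.
\end{proof}

\begin{theorem}\label{thm:limit}
Let $\cM$ be a class of stationary Markov chains over a countable alphabet with
a uniform gap. Then $\cM$ is strongly compressible if and only if
$\cT(\cM_2)=0$. If $R_2(\cM)<\infty$, then
\[
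\lim_{n\to\infty}\frac{R_n(\cM)}n=\cE(\cM),
\]
and for all $g\ge1$ and $b\ge2$,
\begin{equation}\label{eq:sandwich}
\frac{1-\lambda_g}{1+\lambda_g}\cdot\frac{\cT(\cM_b)}{b+g-1}
\ \le\ \cE(\cM)\ \le\ \frac{\cT(\cM_b)}{b-1}.
\end{equation}
The left inequality also holds for $b=1$.
\end{theorem}
\begin{proof}
If $R_2(\cM)=\infty$, then $\cM$ is not strongly compressible and
$\cT(\cM_2)=\infty$. So assume $R_2(\cM)<\infty$. Lemmas~\ref{lm:upper}
and~\ref{lm:exc} give
\[
\cE(\cM)\le\liminf_n\frac{R_n(\cM)}n\le\limsup_n\frac{R_n(\cM)}n
\le\frac{\cT(\cM_b)}{b-1}<\infty .
\]
It suffices to prove the left inequality in~\eqref{eq:sandwich}. Letting
$b\to\infty$ and then $g\to\infty$ will identify the limit, and $b=2$ will give
the criterion.

Fix $b,g,M$ as in Lemma~\ref{lm:hit}, and let $t>\cE(\cM)$. Choose $q$ and
$K_0$ with $wD_{K_0}(p_*\|q)\le t$ for all $p$. We turn $q$ into a code for
blocks. Given words $W_1,\dots,W_{M+b}$, let $\sigma$ be the total length of
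the first $M$. For $0\le i<\sigma$, let $B_i$ be the length-$b$ block at
position $i$ of the concatenation of all the words. Under $\Pr_a$ we take the
words to be the successive excursions, so that this agrees with the earlier
notation.

Let $Q=q^{\otimes(M+b)}$, and let $q'$ be the law under $Q$ of $B_i$ with $i$
uniform in $[0,\sigma)$. Choose $q''$ with $\sup_pD(p_b\|q'')<\infty$, and put
$\bar q=(q'+q'')/2$. This distribution does not depend on $p$. For $p\in\cM$
and $K>1$, define
\[
f=\Big(\log\frac{p_b}{\bar q}-K\Big)_+,\qquad
F=\max_{0\le i<\sigma}f(B_i),\qquad
\tilde F=(F-\log\sigma)_+ .
\]
Below, $o(1)$ is as $K\to\infty$, uniformly in $p$. We have
$p_b(f>0)\le D(p_b\|\bar q)/(K-1)=o(1)$. Apply Lemma~\ref{lm:hit} to the sets
$\{f>u\}$ and integrate over $u>0$. This gives
\begin{equation}\label{eq:Flow}
wE_aF\ge(1-o(1))\,\frac{1-\lambda}{1+\lambda}\,\frac Ms\,D_K(p_b\|\bar q).
\end{equation}

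For a bound in the other direction, note that
\[
E_Q\big[e^{\tilde F};\,\tilde F>0\big]
\le e^{-K}E_Q\,\frac1\sigma\sum_{0\le i<\sigma}\frac{p_b(B_i)}{\bar q(B_i)}
\le2e^{-K}.
\]
Let $\Lambda=\sum_{j\le M+b}\log(p_*(W_j)/q(W_j))$ and $L=(M+b)K_0$. Since
$x\le e^x$,
\[
\tilde F\le(\Lambda-L)_++e^{\tilde F-\Lambda+L}\,\mathbf 1\{\tilde F>0\}.
\]
Take expectations under $\Pr_a$. The factor $e^{-\Lambda}$ changes the measure
to $Q$, so
\[
wE_a\tilde F\le(M+b)\,wD_{K_0}(p_*\|q)+2e^{L-K}\le(M+b)t+o(1).
\]
Finally, $F\le\tilde F+\sqrt\sigma\,\mathbf 1\{F>0\}$. By~\eqref{eq:kac},
$E_a\sigma=M/w$ and $\Pr_a(F>0)\le(M/w)\,p_b(f>0)$. Cauchy--Schwarz therefore
gives $wE_aF\le(M+b)t+o(1)$.

Compare this with~\eqref{eq:Flow}, take the supremum over $p$, and let
$K\to\infty$. We obtain
\[
\frac{1-\lambda}{1+\lambda}\,\frac Ms\,\cT(\cM_b)\le(M+b)t .
\]
Now let $M\to\infty$ and $t\downarrow\cE(\cM)$.
\end{proof}

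For an i.i.d.\ class, $\lambda_1=0$. The case $b=g=1$, together with
Lemma~\ref{lm:upper}, then gives back the formula of~\cite{HS22},
\begin{equation}\label{eq:iid}
\lim_{n\to\infty}R_n(\cP^\infty)/n=\cT(\cP).
\end{equation}

\subsection{Counterexample}

Without a uniform gap, the criterion $\cT(\cM_2)=0$ is no longer necessary, and
longer blocks do not repair it. To see this we add holding times to the
two-point distributions used in the counterexample of~\cite{HS14}.

\paragraph{Construction}
Fix numbers $\gamma_i\in(0,1]$ that converge to a limit $\gamma$. For $i\ge2$
and $2^i\le x<2^{i+1}$, let $\pi$ put mass $1/i$ on $x$ and the rest on $1$.
Let $P=\gamma_i\Pi+(1-\gamma_i)\,\mathrm{Id}$. Let $\cS$ be the class of all
these chains.\hfill$\Box$

\begin{proposition}\label{pr:ex}
For every $b\ge1$, we have $\cT(\cS_b)=(1+(b-1)\gamma)\log2$. If $\gamma=0$,
then $\cS$ is nevertheless strongly compressible. If $\gamma_i=\gamma>0$ for
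all $i$, then $R_n(\cS)/n\to\gamma\log2$.
\end{proposition}
\begin{proof}
Let $A_x=\{1,x\}^b\setminus\{1^b\}$. The chain indexed by $(i,x)$ gives $A_x$
probability
\[
h_i=1-(1-1/i)(1-\gamma_i/i)^{b-1},
\]
and $ih_i\to1+(b-1)\gamma$. The sets $A_x$ are disjoint. So for each $q$ and
$i$, some $x\in[2^i,2^{i+1})$ has $q(A_x)\le2^{-i}$. For that chain the log-sum
inequality gives $D_K(p_b\|q)\ge h_i(\log(2^ih_i)-K)$. Letting $i\to\infty$
proves the lower bound on $\cT(\cS_b)$.

For the upper bound, let $q$ give mass at least $\frac12$ to $1^b$, and mass
$2^{-i-b-1}i^{-2}$ to each string of $A_x$ for $2^i\le x<2^{i+1}$. For
$K\ge\log2$,
\[
D_K(p_b\|q)\le h_i\big((i+b+1)\log2+2\log i-K\big)_+ .
\]
As $K\to\infty$ only large $i$ contribute, which gives the bound.

If $\gamma=0$, let $b\to\infty$ in Lemma~\ref{lm:upper}. If
$\gamma_i=\gamma>0$, then $\lambda_g=(1-\gamma)^g$, and
Theorem~\ref{thm:limit} identifies the limit as $\lim_b\cT(\cS_b)/b$.
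\end{proof}

\subsection{Single letter marginals}

Suppose now that only the marginal of the source is constrained. Condition (H)
gives the exact answer to this problem.

\begin{theorem}\label{thm:single}
Let $\cP$ be a collection of distributions over $\N$, and fix $k\ge1$. The
following are equivalent.
\begin{enumerate}
\item[(a)] $\cP$ satisfies condition \textup{(H)}.
\item[(b)] The class of all stationary Markov sources of order $k$ with
marginal in $\cP$ is strongly compressible.
\item[(c)] The class of all stationary reversible first-order chains with
marginal in $\cP$ and $P\ge\frac12\Pi$ is strongly compressible.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a). By tightness, for each $\delta$ there is an $m$ with
$\{x>m\}\subset T_{p,\delta}$ for all $p\in\cP$. Adding the two sums
in~\eqref{eq:H} shows that $\sup_p\sum_{x>m}p(x)\log(1/q_1(x))\to0$. Every $p$
vanishes where $q_1$ does, so
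\[
\lim_{K\to\infty}\sup_{p\in\cP}E_p\Big(\log\frac1{q_1(X)}-K\Big)_+=0 .
\]
Any law $r$ on $\N^{k+1}$ whose marginals all equal $p$ satisfies
\[
D_{(k+1)K}\big(r\,\|\,q_1^{\otimes(k+1)}\big)
\le(k+1)E_p\Big(\log\frac1{q_1(X)}-K\Big)_+ .
\]
So the length-$(k+1)$ marginals of the class in (b) have zero tail redundancy.
Lemma~\ref{lm:upper} with $b=2$, applied to the chains of $k$-tuples, gives
(b). Clearly (b) implies (c).

Assume (c), and call that class $\cM$. It has $\lambda_1\le\frac12$ and
$\cM_1=\cP$, so Theorem~\ref{thm:limit} gives $\cT(\cP)=\cT(\cM_2)=0$. Let
$q_1$ attain $\cT(\cP)$. Then $D(p\|q_1)$ is bounded over $\cP$, and for
$T=T_{p,\delta}$,
\[
p(T)\log p(T)\le\sum_{x\in T}p(x)\log\frac{p(x)}{q_1(x)}
\le Kp(T)+D_K(p\|q_1).
\]
Since $p(T)\le m\delta+p(x>m)$, tightness gives $\sup_pp(T)\to0$ as
$\delta\to0$. This proves the second limit in~\eqref{eq:H}.

For the first limit, we convert entropy in the tail of $p$ into redundancy of
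pairs. Choose $q$ on $\N^2$ such that $\epsilon_K=\sup_{r\in\cM_2}D_K(r\|q)$
tends to $0$. Fix $p\in\cP$, and for $j\ge0$ put
\[
L_j=\{x:e^{-j-1}\le p(x)<e^{-j}\},\qquad n_j=|L_j|,\qquad m_j=n_je^{-j-1}.
\]
Identify each nonempty $L_j$ with $\mathbb Z/n_j\mathbb Z$. The $n_j$ sets
$\{(x,s-x):x\in L_j\}$ are disjoint. So one of them, say $\Gamma_j$ with
$s=s_j$, has $q(\Gamma_j)\le1/n_j$.

Let $P'$ move $x\in L_j$ to $s_j-x$ with probability $e^{-j-1}/p(x)$, and
otherwise stay in place. This kernel is reversible with respect to $p$, so the
chain with kernel $\frac12(\Pi+P')$ belongs to $\cM$. Its pair law $r$ has
$r(\Gamma_j)\ge m_j/2$. If $m_j\ge e^{-j/4}$, then
\[
r(\Gamma_j)/q(\Gamma_j)\ge m_j^2e^{j+1}/2\ge e^{j/2}.
\]
If also $j\ge4K$, the log-sum inequality shows that $\Gamma_j$ contributes at
least $jm_j/8$ to $D_K(r\|q)$. Hence, for integers $K\ge1$,
\[
\sum_{x:\,p(x)<e^{-4K}}p(x)\log\frac1{p(x)}
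\le2e\sum_{j\ge4K}jm_j
\le2e\Big(8\epsilon_K+\sum_{j\ge4K}je^{-j/4}\Big).
\]
The right side does not depend on $p$ and tends to $0$. The remaining symbols
contribute at most $4K$ to $H(p)$, so the entropies are bounded as well.
\end{proof}

The collection $\mathcal U$ of~\cite{HS14} violates (H), although
$\mathcal U^\infty$ is strongly compressible. By Theorem~\ref{thm:single}, the
chains in (c) with marginals in $\mathcal U$ are not strongly compressible. So
pairs cannot be replaced by single letters in the criterion of
Theorem~\ref{thm:limit}.

\section{Length-$n$ redundancy}

We now compare a Markov class with a memoryless one at finite lengths.
Throughout this section, $\theta$ is a random source with finitely many values,
so all information about it is finite. We use the following standard fact
repeatedly:
\begin{equation}\label{eq:drop}
I(\theta;A\mid B,B')\le I(\theta;A\mid B)
\quad\text{if $A$ and $B'$ are independent given $(\theta,B)$.}
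\end{equation}

\subsection{Learning from a dependent sample}

Given $M$ i.i.d.\ observations, one more adds at most a fraction $1/M$ of the
information they carry; this underlies the risk bounds of~\cite{YB}. We need a
version in which the observations are dependent and the new one is independent
of them. The first step of the proof bounds Hellinger distances by mutual
information, in the spirit of~\cite{HO}. That bound says too little about rare
symbols, which we handle with a pointwise median of predictors.

\begin{lemma}\label{lm:learn}
Suppose that, given $\theta$, the sequence $Z=(Z_1,\dots,Z_M)$ is a possibly
inhomogeneous Markov chain on a countable set. Suppose all its marginals equal
$\mu_\theta$, and its kernels satisfy $L_i(z,\cdot)\ge\frac34\mu_\theta$ for
$2\le i\le M$. Let $Y\sim\mu_\theta$ be independent of $Z$ given $\theta$. Then
\[
I(\theta;Y\mid Z)\le C\,\frac{1+I(\theta;Z)}M .
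\]
\end{lemma}
\begin{proof}
Write $I=I(\theta;Z)$, $\mu=\mu_\theta$, and
$h^2(\mu,\nu)=\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2$.

\emph{Step 1: a Hellinger estimate.} Given $Z$, draw $\theta'$ from the
posterior, independently of $(\theta,Y)$, and put $\mu'=\mu_{\theta'}$. Let $S$
be the law of $Z$ given $(\theta,\theta')$, with marginals $\nu_i$. Let
$S_\theta$ be the law of $Z$ given $\theta$. Then
\[
E\,D(S\|S_\theta)=I(\theta';Z\mid\theta)\le I(\theta';Z)=I .
\]
Put $\eta_1=h(\nu_1,\mu)$ and $\eta_i=h(\nu_i,\nu_{i-1}L_i)$. The chain rule,
data processing and~\eqref{eq:dlow} give $\sum_i\eta_i^2\le D(S\|S_\theta)$.

Write $L_i=\frac34\mu+\frac14L_i'$, where $L_i'$ preserves $\mu$. Convexity and
data processing for $h^2$ give $h(\nu L_i,\mu)\le\frac12h(\nu,\mu)$. So
$h(\nu_i,\mu)\le\eta_i+\frac12h(\nu_{i-1},\mu)$, and the triangle inequality in
$\ell_2$ gives $\sum_ih^2(\nu_i,\mu)\le4D(S\|S_\theta)$. The same holds with
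$\theta$ and $\theta'$ exchanged. Averaging
$h^2(\mu,\mu')\le2h^2(\nu_i,\mu)+2h^2(\nu_i,\mu')$ over $i$ yields
\begin{equation}\label{eq:hell}
E\,h^2(\mu,\mu')\le16I/M .
\end{equation}

\emph{Step 2: the median predictor.} Let $u_i$ be the law of $Z_i$ given
$(\theta,Z_1^{i-1})$, and $v_i$ its law given $Z_1^{i-1}$ alone. Put
\[
\Delta(y)=\frac1M\sum_id(u_i(y),v_i(y)),
\qquad\text{so that}\qquad E\sum_y\Delta(y)=\frac IM .
\]
Let $v(y)$ be a median of $v_1(y),\dots,v_M(y)$. We fix $y$ and omit it from
the notation. At least half the indices have $v_i\le v$, and all have
$\mu\le\frac43u_i$. So~\eqref{eq:dlow} gives
\begin{equation}\label{eq:medlow}
\mu\log_+\frac\mu{4v}\le\frac83\Delta .
\end{equation}

Call $i$ \emph{light} if $u_i\le9\mu$. Let $G$ be the event that fewer than
$0.6M$ indices are light. Off $G$, at least $0.1M$ light indices have
$v_i\ge v$. For each of them, $v-36\mu\le4d(u_i,v_i)$ by~\eqref{eq:dlow}. On
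$G$, we use $v\le\frac2M\sum_iv_i\le8\Delta+\frac8M\sum_iu_i$. In both cases,
\[
(v-36\mu)_+\le40\Delta+\frac8M\sum_iu_i\mathbf 1_G .
\]

Condition on $\theta$. We have $u_1=\mu$, and for $i\ge2$ the number $u_i$ is a
function of $Z_{i-1}$ with mean $\mu$. By Markov's inequality, the values of
$Z_{i-1}$ that make $i$ light have $\mu_\theta$-mass at least $\frac89$. The
time-reversed kernels also dominate $\frac34\mu_\theta$. Condition on any one
$Z_j$, and reveal the other variables moving outward from $j$. Each $Z_l$ with
$l\ne j$ and $l<M$ makes $l+1$ light with conditional probability at least
$\frac34\cdot\frac89=\frac23$.

Thus the number of light indices dominates a binomial variable with parameters
$(M-2)_+$ and $\frac23$. Chebyshev's inequality gives
$\Pr(G\mid\theta,Z_j)\le C/M$, and hence
$E[u_i\mathbf 1_G\mid\theta]\le C\mu/M$. Summing over $y$,
\begin{equation}\label{eq:medup}
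E\sum_y\big(v(y)-36\mu(y)\big)_+\le C(1+I)/M .
\end{equation}

\emph{Step 3: combining the estimates.} Let $m(y)=\max(\mu'(y),v(y)/36)$, and
let $q$ be $m$ normalized to have mass one. Since $q$ depends only on
$(Z,\theta')$ and $\log x\le x-1$,
\[
I(\theta;Y\mid Z)=I(\theta;Y\mid Z,\theta')\le E\,D(\mu\|q)
\le E\sum_yd(\mu(y),m(y)).
\]
By considering the cases $m=\mu'$, $\mu'<m\le\mu$ and $m>\max(\mu,\mu')$, we
get
\[
(\sqrt\mu-\sqrt m)^2\le(\sqrt\mu-\sqrt{\mu'})^2+(v/36-\mu)_+ .
\]
Also $144m\ge4v$. The lemma follows from~\eqref{eq:dup}, together
with~\eqref{eq:hell}, \eqref{eq:medlow} and~\eqref{eq:medup}.
\end{proof}

\subsection{Cutting a string}

From now on $\theta$ takes values in a class with separation time at most
$\tau$. Put $g=2\tau$, so that $P^g\ge\frac34\Pi$. Let $Y_0^g$ denote $g+1$
consecutive symbols of the stationary source $\theta$.

We show that one cut costs at most a constant times the information in
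$Y_0^g$, however long the two pieces are. The regeneration coins in the proof
come from the splitting construction of Athreya and Ney~\cite{AN} and
Nummelin~\cite{Num}. Their biases depend on the unknown source, so we must also
account for what the coins reveal.

\begin{lemma}\label{lm:cut}
Given $\theta$, let $X_0,X_1,\dots$ be the stationary chain. Let $W$ be an
observation that determines $X_0$ and is independent of $X_1,X_2,\dots$ given
$(\theta,X_0)$. Let $X'$ be a stationary copy of the chain, independent of
$(W,X)$ given $\theta$. Then for every $m\ge1$,
\[
\big|I(\theta;W,X_1^m)-I(\theta;W,{X'}_1^m)\big|\le C\,I(\theta;Y_0^g).
\]
\end{lemma}
\begin{proof}
Attach to $Y_0^g$ a coin $\xi\in\{0,1\}$ with
\[
\Pr(\xi=1\mid\theta,Y_0^g)=\frac{\pi(Y_g)}{2P^g(Y_0,Y_g)}\le\frac23 .
\]
The coin is fair and independent of $(\theta,Y_0)$. Given $\theta$ and either
value of $\xi$, the symbol $Y_g$ has law $\pi$. Given $\theta$ and $\xi=1$, it
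is also independent of $Y_0$. Put $\epsilon=I(\theta;Y_0^g)$ and
$\tilde\epsilon=I(\theta;Y_0^g,\xi)$.

We first show that $\tilde\epsilon\le C\epsilon$. Let
$\alpha(x,y)=\pi(x)P^g(x,y)$ and $\beta(x,y)=\frac12\pi(x)\pi(y)$, and let bars
denote averages over $\theta$. By~\eqref{eq:drop},
\[
\tilde\epsilon-\epsilon\le I(\theta;Y_0,Y_g,\xi)
=E\sum_{x,y}\big[d(\beta,\bar\beta)+d(\alpha-\beta,\bar\alpha-\bar\beta)\big].
\]
We have $E\sum d(\alpha,\bar\alpha)\le\epsilon$. Also
$E\sum d(\beta,\bar\beta)\le\epsilon$, since this is half the information in
two independent draws from $\pi$.

Now $\beta\le\frac23\alpha$ and $\bar\beta\le\frac23\bar\alpha$. The map
$(s,t)\mapsto\sqrt{s^2-t^2}$ is $\sqrt5$-Lipschitz on the cone
$0\le t\le\sqrt{2/3}\,s$. So~\eqref{eq:dup} and~\eqref{eq:dlow} give
\begin{align*}
d(\alpha-\beta,\bar\alpha-\bar\beta)
&\le C\Big[\big(\sqrt\alpha-\sqrt{\bar\alpha}\big)^2
+\big(\sqrt\beta-\sqrt{\bar\beta}\big)^2\Big]
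+\alpha\log_+\frac\alpha{48\bar\alpha}\\
&\le C\big[d(\alpha,\bar\alpha)+d(\beta,\bar\beta)\big].
\end{align*}
This proves $\tilde\epsilon\le C\epsilon$.

Attach such a coin $\xi_j$ to each segment $X_{(j-1)g}^{jg}$, independently
given $(\theta,W,X)$. Let $J$ be the first $j$ with $\xi_j=1$. Then $J$ is
geometric with mean $2$ and is independent of $(\theta,W)$. Put
\[
V=X_{Jg}^{Jg+m-1},\qquad G=\big(W,J,X_1^{Jg+m-1}\big).
\]
Given $\theta$, the string $V$ is stationary and is independent of
$(W,J,X_1^{(J-1)g})$. In particular $I(\theta;W,V)=I(\theta;W,{X'}_1^m)$. Both
$(W,V)$ and $(W,X_1^m)$ are functions of $G$. It is therefore enough to show
that $G$ adds at most $2\tilde\epsilon$ to the information in either one.

Start from $(W,V)$. Revealing $J$ adds nothing. Then reveal the segments in
order. Each segment $j<J$ has the law of $Y_0^g$ given $\xi=0$. Given $\theta$
and its first symbol, it is independent of what has been revealed. Segment $J$
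has the law of $Y_0^g$ given $\xi=1$. Its two end symbols are already known,
and given them and $\theta$ it is independent of the rest. By~\eqref{eq:drop},
\[
I(\theta;G\mid W,V)\le E(J-1)\,I(\theta;Y_0^g\mid\xi=0)
+I(\theta;Y_0^g\mid\xi=1)=2\tilde\epsilon .
\]

Now start from $(W,X_1^m)$. In round $j$, held only if $J\ge j$, reveal the
next $g$ symbols of $X$ and then $\xi_j$. After the last round, $G$ is known.
The event $J\ge j$ is independent of $\theta$, and on it the chain from time
$(j-1)g$ onward is stationary. By~\eqref{eq:drop}, each round that is held adds
at most
\[
I(\theta;Y_1^g\mid Y_0)+I(\theta;\xi\mid Y_0^g)\le\tilde\epsilon .
\]
Hence $I(\theta;G\mid W,X_1^m)\le\tilde\epsilon\sum_j\Pr(J\ge j)
=2\tilde\epsilon$.
\end{proof}

\subsection{Reduction to memoryless sources}

\begin{theorem}\label{thm:blocks}
There is an absolute constant $C$ with the following property. Let $\cM$ be a
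class of stationary Markov chains over a countable alphabet with separation
time at most $\tau$. For all $b>2\tau$ and $N\ge1$,
\[
\frac{1+R_N(\cM_b^\infty)}{1+C\tau/b}
\ \le\ 1+R_{Nb}(\cM)\ \le\
\Big(1+\frac{C\tau}b\Big)\big(1+R_N(\cM_b^\infty)\big).
\]
\end{theorem}
\begin{proof}
Assume $N\ge2$ and put $n=Nb$. Fix a prior with finite support. Let $I_1$ be
the information in $X_1^n$, and $I_2$ the information in $N$ independent blocks
of length $b$. Put $F=1+\min(I_1,I_2)$. By the redundancy-capacity theorem, it
suffices to prove
\begin{equation}\label{eq:goal}
|I_1-I_2|\le C\tau F/b .
\end{equation}

A \emph{sample of size} $\ell$ is a family of stationary strings, independent
given $\theta$, each longer than $g$, with total length $\ell$. For such a
sample $U$, put $\epsilon(U)=I(\theta;Y_0^g\mid U)$, where $Y_0^g$ is
independent of $U$ given $\theta$.

From each string of $U$ take the segments $X_1^{g+1},X_{2g+1}^{3g+1},\dots$
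that fit in it. There are at least $\ell/(3g)$ segments in all. Listed in
order, they satisfy the hypothesis of Lemma~\ref{lm:learn}, because
$P^g\ge\frac34\Pi$. With~\eqref{eq:drop}, this gives
\begin{equation}\label{eq:eps}
\epsilon(U)\le C\,\frac\tau\ell\,\big(1+I(\theta;U)\big).
\end{equation}

Let $U$ and $U'$ be samples of size $n$, independent given $\theta$. The
strings of $U'$ are covered by at most $2n/g$ segments of length at most $g+1$,
with consecutive segments of a string sharing one symbol. By~\eqref{eq:drop}
and~\eqref{eq:eps},
\[
I(\theta;U')\le I(\theta;U)+\frac{2n}g\,\epsilon(U)
\le C\big(1+I(\theta;U)\big).
\]
So every sample of size $n$, and every part of one, has information at most
$CF$. This proves~\eqref{eq:goal} when $n\le14g$. Assume now that $n>14g$. We
pass from $X_1^n$ to independent blocks by $N-1$ cuts, and show that each cut
changes the information by at most $C\tau F/n$.

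\emph{The first cut} is made after position $n_1=\lfloor N/2\rfloor b$. Both
parts have length at least $n/3$. Put $k=\lfloor n_1/2\rfloor$, $s=n_1-k$ and
$\delta=2^{-\lfloor s/\tau\rfloor}$. Then $s\ge k\ge n/7>g$. By~\eqref{eq:sep}
we can toss a coin $\zeta$ with
\[
\Pr(\zeta=1\mid\theta,X)=\frac{(1-\delta)\,\pi(X_{n_1})}{P^s(X_k,X_{n_1})}.
\]
This coin is independent of $(\theta,X_1^k)$, and $\Pr(\zeta=0)=\delta$.
Conditioning on $\zeta$ raises the information in the data, cut or uncut, by an
amount between $0$ and $H(\zeta)$.

Given $(\theta,X_1^k)$ and $\zeta=1$, the symbol $X_{n_1}$ has law $\pi$. The
same is true given $\theta$ and $\zeta=0$. So Lemma~\ref{lm:cut} applies under
both conditionings, with $W=X_1^{n_1}$. In the first case the prior is the
posterior given $X_1^k$, and in the second it is the original prior. The cut
therefore changes the information by at most
\[
H(\zeta)+C\epsilon(X_1^k)+C\delta\,I(\theta;Y_0^g).
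\]
Both $\delta$ and $H(\zeta)$ are at most $C\tau/n$, and
$I(\theta;Y_0^g)\le CF$. With~\eqref{eq:eps}, the change is at most
$C\tau F/n$.

\emph{The remaining cuts} are made one at a time, each inside one of the two
parts. Let $U$ consist of the strings that currently make up the other part.
This is a sample of size at least $n/3$, independent of the rest given
$\theta$. Apply Lemma~\ref{lm:cut} conditionally on $U$. Here $W$ consists of
the part being cut, without the piece that the cut detaches. The information
changes by at most $C\epsilon(U)\le C\tau F/n$. Summing over all cuts
proves~\eqref{eq:goal}.
\end{proof}

For bounded $\tau$, the order of growth is already determined by the i.i.d.\
class of pairs.

\begin{corollary}
If $\cM$ has separation time at most $\tau$, then for all $n\ge2$,
\[
\frac{1+R_n(\cM_2^\infty)}{C\tau}\le1+R_n(\cM)\le1+2R_n(\cM_2^\infty).
\]
The right inequality holds without any mixing assumption.
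\end{corollary}
\begin{proof}
Let $U$ consist of $n$ independent pairs. By~\eqref{eq:drop} and the chain
rule, one more pair adds at most $I(\theta;U)/n$. Covering an independent
string $X_1^n$ by $n-1$ overlapping pairs gives
$I(\theta;X_1^n)\le2I(\theta;U)$. This proves the right inequality.

For the left one, take $b=2\tau+1$ and $N=\lfloor n/b\rfloor$. Redundancy of
i.i.d.\ strings is monotone and subadditive in the length. If $N=0$, then
$R_n(\cM_2^\infty)\le bR_2(\cM)\le bR_n(\cM)$. If $N\ge1$, then
\[
R_n(\cM_2^\infty)\le2bR_N(\cM_2^\infty)\le2bR_N(\cM_b^\infty)
\le Cb\,\big(1+R_n(\cM)\big)
\]
by Theorem~\ref{thm:blocks}.
\end{proof}

The order $\tau/b$ in Theorem~\ref{thm:blocks} cannot be improved. Take the
class $\cS$ with $\gamma_i=1/\tau$ for an integer $\tau\ge2$. Its separation
time is at most $\tau$, since $(1-1/\tau)^\tau<\frac12$. By
Proposition~\ref{pr:ex} and~\eqref{eq:iid},
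\[
\lim_{N\to\infty}\frac{1+R_N(\cS_b^\infty)}{1+R_{Nb}(\cS)}
=\frac{1+(b-1)/\tau}{b/\tau}=1+\frac{\tau-1}b .
\]

Theorem~\ref{thm:blocks} assumes more than Theorem~\ref{thm:limit}, because a
chain on a countable set can have a spectral gap and infinite separation time.
We do not know whether a uniform gap alone suffices for the comparison at
finite lengths.

\begin{thebibliography}{99}

\bibitem{BGG}
S.~Boucheron, A.~Garivier, and E.~Gassiat.
Coding on countably infinite alphabets.
\emph{IEEE Transactions on Information Theory}, 55(1):358--373, 2009.

\bibitem{HS14}
M.~Hosseini and N.~Santhanam.
On redundancy of memoryless sources over countable alphabets.
arXiv:1404.0062, 2014.

\bibitem{HS22}
M.~Hosseini and N.~Santhanam.
Tail redundancy and its characterization of compression of memoryless sources.
\emph{IEEE Journal on Selected Areas in Information Theory}, 2022.
Preprint arXiv:1809.07005.

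\bibitem{Kie}
J.~C. Kieffer.
A unified approach to weak universal source coding.
\emph{IEEE Transactions on Information Theory}, 24(6):674--682, 1978.

\bibitem{TJW}
K.~Tatwawadi, J.~Jiao, and T.~Weissman.
Minimax redundancy for Markov chains with large state space.
arXiv:1805.01355, 2018.

\bibitem{HJW}
Y.~Han, S.~Jana, and Y.~Wu.
Optimal prediction of Markov chains with and without spectral gap.
arXiv:2106.13947, 2021.

\bibitem{Yu}
B.~Yu.
Rates of convergence for empirical processes of stationary mixing sequences.
\emph{Annals of Probability}, 22(1):94--116, 1994.

\bibitem{Kem}
J.~H.~B. Kemperman.
On the Shannon capacity of an arbitrary channel.
\emph{Indagationes Mathematicae (Proceedings)}, 77(2):101--115, 1974.

\bibitem{YB}
Y.~Yang and A.~Barron.
Information-theoretic determination of minimax rates of convergence.
\emph{Annals of Statistics}, 27(5):1564--1599, 1999.

\bibitem{HO}
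D.~Haussler and M.~Opper.
Mutual information, metric entropy and cumulative relative entropy risk.
\emph{Annals of Statistics}, 25(6):2451--2492, 1997.

\bibitem{AN}
K.~B. Athreya and P.~Ney.
A new approach to the limit theory of recurrent Markov chains.
\emph{Transactions of the American Mathematical Society}, 245:493--501, 1978.

\bibitem{Num}
E.~Nummelin.
A splitting technique for Harris recurrent Markov chains.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete},
43:309--318, 1978.

\end{thebibliography}
\end{document}
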